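# Parameter Freezing in Federated Learning with Linear Aggregation: A Nearly Dimension-Free Scheme and the Cost of Changing the Mask

Claude

*Autonomous unpublished manuscript*

**Abstract**—Parameter freezing reduces the uplink load of federated learning (FL), but a rule that watches only the unfrozen parameters cannot tell when a frozen one matters again. We show that the right parameters can be found at almost the uplink cost of training them. The global loss is only assumed $L$-smooth with initial gap at most $\Delta$, so it may be non-convex and the data may be arbitrarily heterogeneous. The devices share one mask, compute exact full gradients, and upload real-valued linear measurements of them. For any $m$, our online scheme uploads $m$ scalars per slot, up to logarithmic factors. With high probability, the squared partial derivatives of *every* parameter, summed over all slots in which it is frozen, are at most $2L\Delta/m$. Under a weighted Polyak–Łojasiewicz inequality, the total upload is, up to logarithms, the sum of the parameters' stabilization times, which need not be known individually. We then consider competing with masks of $s$ parameters that change over $K$ frames of $T$ slots. For large models and horizons, $s\min\{K,\sqrt{KT}\}$ scalars per slot are necessary and, up to logarithms, sufficient among freezing schemes with linear aggregation. The savings concern communication, not computation.

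## I. Introduction

In federated learning (FL), devices with small batteries repeatedly upload vectors as long as the model. Let $D$ be the number of parameters. Uploading only $m\ll D$ of them per round helps only if the number of rounds does not grow by the factor $D/m$.

Existing guarantees for non-convex losses do not rule this out. Top-$m$ sparsification with error feedback handles heterogeneous data, but its round complexity carries the factor $D/m$ [3]. Sketch-based methods locate large entries of the *global* gradient, but their bounds depend polynomially on $D/m$ or assume heavy entries [4], [5]. Bandit rules for coordinate sampling also have bounds polynomial in $D$ [6], [7]. Greedy coordinate descent adapts to the problem [8], but it needs the whole global gradient, which no device holds. Logarithmic dependence on $D$ is known for convex losses, through mirror descent with directional derivatives [9].

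Parameter freezing starts from the observation that most parameters settle early. Chen *et al.* [2] freeze those whose recent updates cancel. Ouyang, Liu and Liu [1] hold the mask for a frame of slots and optimize the freezing percentage jointly with the transmit power. Their convergence bound charges freezing a non-vanishing error, proportional to the percentage. Two questions remain: (1) If a good mask exists, can a scheme that does not know it obtain the same guarantee at the same uplink cost? (2) How does this cost depend on how often the good mask changes?

Our contributions are as follows. The notation $\tilde O,\tilde\Theta$ hides logarithmic factors.

- We answer the first question positively for smooth losses with exact gradients. With $\tilde O(m)$ scalars per slot, one scheme meets the stationarity bound of all $m$-parameter masks at once, within a factor of two (Theorem 1 and Corollary 1). Rules that see only unfrozen parameters can need $\Omega(D)$ scalars per slot for this (Proposition 1).
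- Under a weighted Polyak–Łojasiewicz (PL) inequality, the total upload is nearly the sum of the stabilization times (Corollary 2). On every strongly convex quadratic, from a worst-case starting point, no mask sequence for gradient descent does better by more than logarithmic factors (Proposition 2).
- For large models and horizons, and with linear aggregation, we answer the second question: the cost is $\tilde\Theta(s\min\{K,\sqrt{KT}\})$ per slot (Theorem 2). Making all partial derivatives at most $\epsilon$ at one point, without increasing the loss, takes $\tilde\Theta(\epsilon^{-3})$ measurements (Theorem 3). Making each of them that small in mean square over time takes only $\tilde O(\epsilon^{-2})$.

The algorithms use Count-Sketch [10], precision sampling [11], weight doubling as in online covering [12], and recursive gradient estimation [13]. The converses use zero chains [14] and an adaptive-sensing argument in the style of [15]. The new ingredients are a way to charge the growth of the sampling weights to the decrease of the loss, and a smooth chain whose links are hidden in a dense gradient.

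Section II gives the model and Section III formulates the problem. Section IV presents the algorithms, Section V the converses, and Section VI concludes.

## II. System Model

### A. Two-Timescale FL Structure

A server and $N$ devices minimize $F=\sum_n\rho_nF_n$ over $\mathbb R^D$, where $\rho_n\ge0$ and $\sum_n\rho_n=1$. As in [1], time consists of $K$ frames $\mathcal T_k=\{kT,\dots,(k+1)T-1\}$. The horizon is $H=KT$ slots.

In slot $t$ the server chooses an active set $\mathcal A_t$, common to all devices. The other parameters are frozen:
$$w_i^{t+1}=\begin{cases}w_i^t-\eta\,\partial_iF(w^t),&i\in\mathcal A_t,\\ w_i^t,&\text{otherwise.}\end{cases}\tag{1}$$
Our algorithms use $\eta=1/L$. The converses allow any $\eta\in[0,1/L]$, depending on $t$ and $i$. We write $v_S$ and $\nabla_SF$ for restrictions to a set $S$ of parameters.

### B. Communication Model

In a *measurement*, the server specifies a point $w$ and a vector $a$, each device uploads $\langle a,\nabla F_n(w)\rangle$, and the server obtains the aggregate $\langle a,\nabla F(w)\rangle$. The *payload* is the number of measurements. The downlink and common randomness are free.

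**Definition 1.** A *linear scheme* is a randomized algorithm that accesses $F$ only through adaptively chosen measurements. A *freezing scheme* is a linear scheme whose iterates obey (1), with the active partial derivatives among its measurements. It is *passive* if it makes no other measurements.

Stability checks based on past updates, as in [1], [2], are passive.

Under the rate formula of [1] with a fixed air time, transmit energy is convex in the payload and vanishes at zero. Dividing the payload by some factor therefore divides this energy by at least that factor, in every channel state. We accordingly use payload as the cost and do not optimize power separately.

### C. Computation Model

In our algorithms each device computes one full local gradient per slot. A slot has two uplink exchanges: a sketch, followed by the active partial derivatives.

## III. Convergence Analysis and Problem Formulation

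### A. Convergence Analysis

**Assumption 1** (*Smoothness*). $\nabla F$ is $L$-Lipschitz and $F(w^0)-F^*\le\Delta$, where $F^*=\inf F$. The constants $L,\Delta$ are known.

Nothing beyond differentiability is assumed about the individual $F_n$.

**Lemma 1.** Under Assumption 1, update (1) gives $F(w^{t+1})\le F(w^t)-\frac L2\|w^{t+1}-w^t\|^2$. For $\eta=1/L$ and any active sets,
$$\sum_t\|\nabla_{\mathcal A_t}F(w^t)\|^2\le2L\Delta,\qquad\|\nabla F(w^t)\|^2\le2L\Delta.\tag{2}$$

*Proof.* The step $v=w^{t+1}-w^t$ satisfies $\langle\nabla F(w^t),v\rangle\le-L\|v\|^2$, so smoothness gives the first claim. Telescoping gives the first bound in (2). The second follows from $\|\nabla F(w)\|^2\le2L(F(w)-F^*)$. ∎

### B. Problem Formulation

By (2), a schedule of masks guarantees the bound $2L\Delta$ for its own parameters. We ask one trajectory to meet this bound for *all* schedules with $s$ active parameters per frame. Define the convergence error
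$$X=\sum_{k=0}^{K-1}\ \max_{|S|\le s}\ \sum_{t\in\mathcal T_k}\|\nabla_SF(w^t)\|^2.\tag{3}$$
The masks in (3) are chosen in hindsight and evaluated on the scheme's own trajectory. The scheme itself may change $\mathcal A_t$ in every slot. Fix a constant $c\ge4$.

**Problem $\mathcal P1$.** Find the least $P$ for which some freezing scheme, on every $F$ satisfying Assumption 1, with probability at least $1/2$ has total payload at most $PH$ and $X\le cL\Delta$.

Call this value $P^*$. Passive schemes can save only a constant factor in the following regime.

**Proposition 1.** Let $H\ge12000c$, $H\le s\le D$ and $D\ge2H$. Every passive scheme feasible for $\mathcal P1$ has $P\ge D/(64000c)$, even when $K=1$.

*Proof.* See Appendix A. ∎

## IV. Problem Solution

Throughout, $\delta\in(0,1)$ and $\ell=\lceil\ln(8DH/\delta)\rceil$.

### A. Algorithm Design

A Count-Sketch [10] of width $b$ has $8\ell+1$ independent rows. Each row gives every coordinate an independent uniform bucket and sign, and records the signed sum in each bucket. The estimate $\hat v_i$ is the median, over the rows, of the sign of $i$ times its bucket sum. The sketch consists of $O(b\ell)$ linear measurements of $v$.

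**Lemma 2.** The error $\hat v_i-v_i$ is symmetrically distributed. If $b\ge4\sum_j\min\{1,v_j^2/\alpha^2\}$, then $\Pr\{|\hat v_i-v_i|>\alpha\}\le e^{-\ell}$.

*Proof.* Flipping the sign of $i$ in every row negates the error. In one row, $i$ collides with an entry exceeding $\alpha$ in magnitude with probability at most $|\{j:|v_j|>\alpha\}|/b$. By Chebyshev's inequality, the remaining entries contribute more than $\alpha$ with probability at most $\sum_{|v_j|\le\alpha}v_j^2/(b\alpha^2)$. A row thus fails with probability at most $1/4$, and Hoeffding's inequality handles the median. ∎

The algorithm keeps an activation probability $p_i$ for each parameter. In each slot it flags parameter $i$ with probability roughly proportional to its squared partial derivative. Every flag doubles $p_i$.

> **Algorithm 1** (inputs: an integer $m\ge1$ and $G>0$)
>
> Set $M=4m\ell$, $\theta=G/M$, and $p_i=1/D$ for all $i$. In slot $t$, with $g^t=\nabla F(w^t)$:
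>
> 1. Draw independent uniform $U_i\in(0,1)$ and let $z_i=g_i^t/\sqrt{U_i}$.
> 2. Aggregate a fresh Count-Sketch of $z$ of width $192M\ell$.
> 3. Flag $\mathcal B_t=\{i:|\hat z_i|\ge\frac34\sqrt\theta\}$.
> 4. Form $\mathcal R_t$ by including each $i$ independently with probability $p_i$.
> 5. Set $\mathcal A_t=\mathcal B_t\cup\mathcal R_t$, aggregate $g^t_{\mathcal A_t}$, and set $w^{t+1}=w^t-g^t_{\mathcal A_t}/L$.
> 6. Set $p_i\leftarrow\min\{1,2p_i\}$ for $i\in\mathcal B_t$.

Steps 1–2 are linear in $g^t$, so each device applies them to its local gradient.

A parameter that keeps mattering becomes permanently active after $\lceil\log_2D\rceil$ flags. On the other hand, $\sum_ip_i$ grows in expectation by $O(\sum_ip_i(g_i^t)^2/\theta)$ per slot, while the loss falls in expectation by at least $\sum_ip_i(g_i^t)^2/(2L)$. The finite gap $\Delta$ therefore limits the total activation probability, however long training lasts.

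### B. Performance Analysis

**Theorem 1.** Suppose that $g^t$ is determined before the random choices of slot $t$, and that always $\|g^t\|^2\le G$ and $\sum_{t<H}\|g^t_{\mathcal A_t}\|^2\le G$. Then, with probability at least $1-\delta$:

1) every slot of Algorithm 1 has payload $O(m\ell^3)$;

2) simultaneously for all $D$ parameters,
$$\sum_{t<H:\ i\notin\mathcal A_t}(g_i^t)^2\le\frac Gm.\tag{4}$$

Under Assumption 1 with exact gradients, the hypotheses hold with $G=2L\Delta$.

*Proof.* See Appendix B. ∎

The right-hand side of (4) depends on neither $D$ nor $H$, and the gradients need not be sparse.

**Corollary 1.** Under Assumption 1 with $G=2L\Delta$, with probability at least $1-\delta$, every sequence of masks with $|\bigcup_tS_t|\le m$ satisfies
$$\frac1H\sum_{t<H}\|\nabla_{S_t}F(w^t)\|^2\le\frac{4L\Delta}H.\tag{5}$$
Suppose instead that $g^t=\nabla F(w^t)+e^t$, where $e^t$ is determined before the random choices of slot $t$ and always $\sum_t\|e^t\|^2\le Z$. With $G=4L\Delta+6Z$, the bound becomes $(16L\Delta+26Z)/H$, at the same payload.

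*Proof.* In $\sum_t\|g^t_{S_t}\|^2$, the active entries contribute at most $G$, and by (4) so do the frozen ones. This proves (5).

With errors, smoothness and Young's inequality give
$$F(w^{t+1})\le F(w^t)-\|g^t_{\mathcal A_t}\|^2/(4L)+\|e^t\|^2/L.$$
Hence $\sum_t\|g^t_{\mathcal A_t}\|^2\le4L\Delta+4Z$. The gap never exceeds $\Delta+Z/L$, so $\|g^t\|^2\le4L\Delta+6Z$. Theorem 1 applies, and $\sum_t\|\nabla_{S_t}F(w^t)\|^2\le4G+2Z$. ∎

The term $Z$ can represent sampling noise or transmission outage. Freezing and heterogeneity themselves leave no error floor. Summing (4) over all parameters also recovers the usual full-gradient bound $2L\Delta(1+D/m)/H$.

We next turn early stabilization into a guarantee on the loss.

**Assumption 2** (*Weighted PL inequality*). There are $\tau_1,\dots,\tau_D\ge0$ such that
$$\sum_i\tau_i(\partial_iF(w))^2\ge2L(F(w)-F^*)\quad\text{whenever }F(w)\le F(w^0).$$
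Only bounds $\kappa\ge\max_i\tau_i$ and $A\ge\sum_i\tau_i$, with $A\ge\kappa\ge1$, are known.

Convexity is not required. We call the $\tau_i$ stabilization times for the following reason. If $\nabla^2F\succeq L\operatorname{diag}(1/\tau_i)$, then Assumption 2 holds, and unfrozen gradient descent satisfies $(w_i^t-w_i^*)^2\le\tau_i\|w^0-w^*\|^2/t$.

**Corollary 2.** Let Assumptions 1–2 hold and $0<\epsilon<\Delta$. Take $T=\lceil2(\kappa+A/m)\rceil$ and $K=\lceil\log_2(\Delta/\epsilon)\rceil$. In frame $k$, restart Algorithm 1 with $G=2L\Delta2^{-k}$, horizon $T$ and failure probability $\delta/K$. Then $F(w^H)-F^*\le\epsilon$ with probability at least $1-\delta$. For $m=\lceil A/\kappa\rceil$, this takes $O(\kappa K)$ slots and total payload $O(A\ell^3K)$.

*Proof.* Suppose frame $k$ starts with gap at most $\Delta2^{-k}$. The loss is non-increasing, so (2) and (4) give
$$2LT\big(F(w^{(k+1)T})-F^*\big)\le\sum_{t\in\mathcal T_k}\sum_i\tau_i(g_i^t)^2\le\kappa G+AG/m.$$
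The bound on the gap therefore halves. Use induction and a union bound. ∎

Without freezing, the corresponding payload bound is $O(D\kappa K)$. Corollary 2 thus replaces the largest stabilization time by the average one.

As a special case, suppose some unknown set $S$ of $s$ parameters satisfies $\|\nabla_SF\|^2\ge2\mu(F-F^*)$. Then $O((L/\mu)K)$ slots with payload $\tilde O(s)$ suffice, as they would if $S$ were known.

**Proposition 2.** Let $F$ be quadratic with Hessian $0\prec W\preceq LI$. Let $A^*$ be the least $\sum_i\tau_i$ for which the inequality of Assumption 2 holds everywhere. From some starting point, every sequence of updates (1) that divides the gap by four has $\sum_t|\mathcal A_t|\ge A^*/(2\pi)$.

*Proof.* Scale to $L=1$. The inequality is equivalent to $\operatorname{diag}(\tau)\succeq W^{-1}$. By semidefinite duality,
$$A^*=\max\{\operatorname{tr}(W^{-1}Y):Y\succeq0,\ Y_{ii}=1\}.$$
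For a positive semidefinite objective, this is at most $\pi/2$ times the maximum over $Y=\sigma\sigma^\top$ with $\sigma\in\{\pm1\}^D$ [16]. Choose $\sigma$ with $q=\sigma^\top W^{-1}\sigma\ge2A^*/\pi$, and start at $w^*+W^{-1}\sigma$.

Initially the gap is $q/2$ and $\sigma^\top(w-w^*)=q$. Once the gap is at most $q/8$, Cauchy–Schwarz gives $\sigma^\top(w-w^*)\le q/2$. The absolute coordinate changes therefore sum to at least $q/2$. By Lemma 1 their squares sum to at most $q$. Hence there are at least $q/4$ of them. ∎

### C. Short Frames

Corollary 1 with $m=sK$ gives $P^*=O(sK\ell^3)$. When frames are many and short, tracking the gradient directly is cheaper.

**Proposition 3.** Under Assumption 1, there is a freezing scheme with $\eta=1/L$ that, with probability at least $1-\delta$, has total payload $O(sH^{3/2}\ell^2)$ and freezes $i$ in slot $t$ only if $(\partial_iF(w^t))^2\le2L\Delta/(sH)$. In particular $X\le4L\Delta$.

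*Proof.* See Appendix C. ∎

## V. Converse Results

The better of the two algorithms is optimal up to logarithms at every frame length. Below, $C$ is a sufficiently large absolute constant, and $\ell$ is taken at $\delta=1/2$.

**Theorem 2.** For each $c\ge4$ there are $c_0>0$ and $H_0$ such that, whenever $H=KT\ge H_0$ and $D\ge Cs^4H^6$,
$$c_0\,s\min\{K,\sqrt{KT}\}\ \le\ P^*\ \le\ C\ell^3s\min\{K,\sqrt{KT}\}.\tag{6}$$
The upper bound holds for all $D$ and $H$.

*Proof.* The upper bound is Corollary 1 together with Proposition 3. For the lower bound see Appendix D. ∎

When $K\le T$, a scheme must in effect pay in every slot for all $sK$ parameters that the benchmark may ever use. When $K\ge T$, the cost is $s\sqrt H$, as for a benchmark that changes in every slot. A slow timescale for the benchmark therefore helps precisely when its frames are longer than about $\sqrt H$.

For a guarantee at a single point, the converse does not need update rule (1).

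**Theorem 3.** Let $H=\lceil4L\Delta/\epsilon^2\rceil\ge C$ and $D\ge Cs^4H^6$. Consider finding, with probability at least $1/2$ for every $F$ satisfying Assumption 1, a point $w$ with
$$F(w)\le F(w^0),\qquad\max_{|S|\le s}\|\nabla_SF(w)\|\le\epsilon.$$
Every linear scheme needs total payload $\Omega(s(L\Delta)^{3/2}\epsilon^{-3})$, and $O(\ell^2)$ times this amount suffices.

*Proof.* For sufficiency, run Proposition 3 and output the iterate with the smallest $\|\nabla_{\mathcal A_t}F(w^t)\|^2$. By (2) this value is at most $2L\Delta/H$. Any $s$ frozen entries add at most $2L\Delta/H$. For necessity see Appendix D. ∎

For $s=1$, compare this with (5), where payload $\tilde O(L\Delta/\epsilon^2)$ makes the time average of every $(\partial_iF)^2$ at most $\epsilon^2$.

## VI. Conclusion

For smooth losses with exact gradients, not knowing which parameters to freeze costs only logarithmic factors in uplink payload. For large models with linear aggregation, (6) gives the further cost of competing with masks that change between frames.

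Several questions remain open. The converses do not cover device-specific masks or nonlinear processing at the devices. Gradient noise is handled only through the term $Z$ in Corollary 1. The constants are not optimized, and no experiments were run.

## Appendix

In the converses we construct losses with convenient constants $L_0,\Delta_0$, start at $w^0=0$, and take all $F_n=F$. Rescaling the argument and the value gives any $L,\Delta$, while preserving $\eta L$ and all ratios $(\partial_iF)^2/(L\Delta)$. The loss does not depend on unused coordinates.

### A. Proof of Proposition 1

By [14, Lemma 2], there is a $152$-smooth $f:\mathbb R^J\to\mathbb R$ with the following properties:

- $f(0)-\inf f\le12J$;
- if $x$ is supported on the first $j$ coordinates, then $\nabla f(x)$ is supported on the first $j+1$;
- $\|\nabla f(x)\|\ge1$ whenever $x_J=0$.

Take $J=\lfloor H/(2000c)\rfloor\ge6$. Place $f$ on a uniformly random ordered tuple $\iota_1,\dots,\iota_J$ of distinct parameters. If $\iota_J$ never moves, then $X\ge H>c\cdot152\cdot12J$, because $J\le s$.

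Process the uploads one at a time. Once $\iota_1,\dots,\iota_j$ have been disclosed, disclose $\iota_{j+1}$ the next time it is uploaded. The iterate is always supported on disclosed parameters, so the result of every other upload is determined by $\iota_1,\dots,\iota_j$ and the past.

At the start of each such phase, $\iota_{j+1}$ is therefore uniform over at least $D/2$ candidates. The phase takes more than $D/4$ uploads with conditional probability at least $1/2$. By Hoeffding's inequality, disclosing $\iota_J$ takes more than $JD/16$ uploads with probability at least $1-e^{-J/8}>1/2$. Finally, $J\ge H/(4000c)$. ∎

### B. Proof of Theorem 1

Suppose that, given the past, $V_t$ is a sum of independent $[0,1]$-valued variables with mean $\mu_t$. Convexity gives $\mathbb Ee^{V_t}\le e^{(e-1)\mu_t}$ and $\mathbb Ee^{-V_t}\le e^{-(1-1/e)\mu_t}$. By Ville's inequality, each of the following holds for all $t'$ at once, except with probability $e^{-\ell}$:
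$$\sum_{t\le t'}V_t\le(e-1)\sum_{t\le t'}\mu_t+\ell,\tag{7}$$
$$(1-1/e)\sum_{t\le t'}\mu_t\le\sum_{t\le t'}V_t+\ell.\tag{8}$$
Put $x_{t,i}=\min\{1,(g_i^t)^2/\theta\}$, so that $\sum_ix_{t,i}\le M$.

*Step 1: the flags are correct.* Fix a slot and let $Y=\sum_i\min\{1,z_i^2/\theta\}$. For $x\in[0,1]$,
$$\mathbb E\min\{1,x/U\}=x\big(1+\ln(1/x)\big)\le x(1+\ln D)+1/D.$$
Hence $\mathbb EY\le M(1+\ln D)+1\le M\ell$, and (7) for this one slot gives $Y\le3M\ell$.

The sketch width is then at least $64Y$, so Lemma 2 applies with $\alpha=\sqrt\theta/4$. Except with probability $H(D+1)e^{-\ell}$, in every slot and for every $i$,
$$U_i\le x_{t,i}\ \Longrightarrow\ i\in\mathcal B_t\ \Longrightarrow\ z_i^2\ge\theta/4\ \Longrightarrow\ U_i\le4x_{t,i}.\tag{9}$$
In particular $|\mathcal B_t|\le4Y\le12M\ell$.

*Step 2: frozen parameters accumulate little.* For each $i$, apply (8) to $V_t=\mathbf 1\{U_i\le x_{t,i}\}$, whose mean is $x_{t,i}$.

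Let $t'$ be the last slot in which $i$ is frozen. Then $p_i<1$ in slot $t'$, and $i\notin\mathcal B_{t'}$. So $i$ has been flagged fewer than $\log_2D\le1.45\ell$ times up to $t'$. By (8) and (9),
$$\sum_{t\le t'}x_{t,i}\le\frac{2.45\ell}{1-1/e}\le4\ell.$$
Whenever $i$ is frozen, (9) forces $x_{t,i}<1$, so $(g_i^t)^2=\theta x_{t,i}$. The sum in (4) is therefore at most $4\ell\theta=G/m$.

*Step 3: few parameters are active.* Let $p_{t,i}$ be the probabilities used in slot $t$, and let $\mu_t=\sum_ip_{t,i}x_{t,i}$. The variable $V_t=\sum_{i\in\mathcal R_t}x_{t,i}$ has conditional mean $\mu_t$. Since $\mathcal R_t\subseteq\mathcal A_t$, the hypothesis gives $\sum_tV_t\le G/\theta=M$. By (8) and $\ell\le M/4$, we get $\sum_t\mu_t\le2M$.

By (9), in slot $t$ the sum $\sum_ip_i$ grows by at most $\sum_ip_{t,i}\mathbf 1\{U_i\le4x_{t,i}\}$. This variable has conditional mean at most $4\mu_t$. By (7), at all times
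$$\sum_ip_i\le1+8(e-1)M+\ell\le16M.$$
One more use of (7) in each slot gives $|\mathcal R_t|\le28M$.

The payload per slot is thus $O(M\ell^2)=O(m\ell^3)$. The failure probability is at most $[H(D+1)+D+2+H]e^{-\ell}\le\delta$. The last assertion of the theorem is (2). ∎

### C. Proof of Proposition 3

Put $g^t=\nabla F(w^t)$, $G=2L\Delta$ and $\epsilon_0^2=G/(9sH)$.

Slot $t$ is a *restart* if $t=0$, or if the sum of $\|g^{t'}_{\mathcal A_{t'}}\|^2$ from the last restart through slot $t-1$ exceeds $G/\sqrt H$. The server knows these sums. By (2) there are at most $1+\sqrt H$ restarts.

At a restart, sketch $v^t=g^t$ with width $\lceil16G/\epsilon_0^2\rceil$. Otherwise sketch $v^t=g^t-g^{t-1}$ with width $b=\lceil32\ell G/(\sqrt H\epsilon_0^2)\rceil$, using two measurements per bucket. Let $\hat g^t$ be the sum of the estimates from the last restart through slot $t$, and activate $\mathcal A_t=\{i:|\hat g_i^t|\ge2\epsilon_0\}$.

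By Lemma 2, except with probability $DHe^{-\ell}$, every restart error is at most $\epsilon_0/2$ and every other error is at most $\alpha_t=2\|v^t\|/\sqrt b$. Smoothness gives $\|g^t-g^{t-1}\|\le\|g^{t-1}_{\mathcal A_{t-1}}\|$. Between two restarts, therefore,
$$\sum_t\alpha_t^2\le\frac{4G}{b\sqrt H}\le\frac{\epsilon_0^2}{8\ell}.$$

Replace each non-restart error by zero if its magnitude exceeds $\alpha_t$. By symmetry the resulting variables are martingale differences, with predictable bounds $\alpha_t$. By the maximal Azuma inequality, their partial sums after a given restart stay within $\epsilon_0/2$, except with probability $2e^{-\ell}$. A union bound gives $\|\hat g^t-g^t\|_\infty\le\epsilon_0$ for all $t$, except with probability $3DHe^{-\ell}\le\delta$.

On this event, frozen entries have magnitude at most $3\epsilon_0$, as claimed. Active entries have magnitude at least $\epsilon_0$, so by (2) there are at most $9sH$ of them in total. The sketches cost $O(sH^{3/2}\ell^2)$. Finally, $X\le G+9sH\epsilon_0^2=4L\Delta$. ∎

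### D. Proof of the Lower Bounds in Theorems 2 and 3

**1) Construction.** Fix $\lambda$ with $3360\le\lambda\le\sqrt H$, and set
$$J=\lfloor\lambda/1680\rfloor,\qquad d=\lfloor D/(sJ)\rfloor,\qquad\nu=\lambda/\sqrt d.$$
The loss is a sum of $s$ independent *chains* on disjoint coordinates. A chain has $J$ blocks $x_j\in\mathbb R^d$. Block $j$ has a uniform hidden index $\iota_j$, an independent $\xi_j\sim\mathcal N(0,I_d)$, and the vector
$$y_j=3e_{\iota_j}+\nu\xi_j.$$

Let $\chi$ be smooth and non-increasing, equal to $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, with $|\chi'|\le2$. Define
$$\phi(x)=\chi(\|x\|/\lambda-2)\,x,\qquad u_j=\phi(x_j)_{\iota_j},$$
$$\omega_j=\chi(4u_j/\lambda)\ \chi\Big(32\sum_{l<j}(1-u_l/\lambda)_+^2\Big).$$
The map $\phi$ is the identity on the ball of radius $3\lambda$, and $\|\phi\|\le4\lambda$.

Let $\psi(0)=0$, and let $\psi'$ be continuous, zero on $(-\infty,\frac12]$, linear on $[\frac12,1]$, and equal to $\min\{u,\lambda\}+420$ on $[1,\infty)$. Integration gives $\psi(u)\le u^2/2+840\lambda$. The loss of one chain is
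$$f=\sum_{j=1}^J\Big[\tfrac12\|x_j\|^2-\psi(u_j)-\omega_j\langle y_j,\phi(x_j)\rangle\Big].\tag{10}$$

We use three terms.

- The instance is *regular* if $\|\nu\xi_j\|\le2\lambda$ and $|\nu\xi_{j,\iota_j}|\le1$ in every block.
- A point is *clean* if $|\langle\nu\xi_j,\phi(x_j)\rangle|\le1$ in every block.
- The *front* of a chain is its first block with $u_j<\lambda$, if there is one.

**2) Regular instances satisfy Assumption 1.** On the support of $\omega_j$ we have $u_j\le\lambda/2$ and $u_l\ge3\lambda/4$ for all $l<j$. These closed supports are disjoint, so near any point at most one $\omega_j$ per chain is nonzero.

The first and second derivatives of $\phi$ have norms $O(1)$ and $O(1/\lambda)$. The function $q(u)=\sum_{l<j}(1-u_l/\lambda)_+^2$ has $\|\nabla q\|=2\sqrt q/\lambda$ and a $(2/\lambda^2)$-Lipschitz gradient. Since $\|y_j\|\le3\lambda$, we obtain the following bounds as functions of $x$.

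| Function | Value | Gradient norm | Lipschitz constant of gradient |
|---|---|---|---|
| $\omega_j$ | $1$ | $O(1/\lambda)$ | $O(1/\lambda^2)$ |
| $\langle y_j,\phi(x_j)\rangle$ | $12\lambda^2$ | $O(\lambda)$ | $O(1)$ |

Their product has an $O(1)$-Lipschitz gradient. So do the block-separable terms in (10), because $|\psi'|\le2\lambda$ and $\psi'$ is $O(1)$-Lipschitz. Thus $F$ is $L_0$-smooth for an absolute constant $L_0\ge1$.

Moreover $f(0)=0$ and $f\ge-840\lambda J-12\lambda^2\ge-13\lambda^2$. We may take $\Delta_0=13s\lambda^2$.

**3) The front has a large partial derivative.** Consider a clean point of a regular instance, and a block with $\|x_j\|<3\lambda$. Its hidden coordinate has partial derivative $u_j-\Gamma_j$, where
$$\Gamma_j=\psi'(u_j)+\omega_j(3+\nu\xi_{j,\iota_j})+\sum_l\frac{\partial\omega_l}{\partial u_j}\langle y_l,\phi(x_l)\rangle.$$
The last sum has at most one nonzero term, and it vanishes when $u_j\le\lambda/4$. We have $|\partial\omega_l/\partial u_j|\le32/\lambda$, and cleanness gives $|\langle y_l,\phi(x_l)\rangle|\le13\lambda$. The sum is therefore at most $416$ in magnitude. Hence
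$$0\le\Gamma_j\le2\lambda,\qquad\Gamma_j\ge\min\{u_j,\lambda\}+4\quad\text{if }u_j\ge1.\tag{11}$$
If $j$ is the front and $u_j<1$, then $\omega_j=1$ and $\Gamma_j\ge2$. In either case,
$$\Gamma_j-u_j\ge1\quad\text{at a front with }\|x_j\|<3\lambda.\tag{12}$$

**4) Hidden indices are expensive to find.** Let $Q=\lfloor sJ\lambda^2/80000\rfloor=\Omega(s\lambda^3)$.

**Lemma 3.** Suppose a linear scheme makes at most $Q$ measurements and outputs at most $H+1$ points. Call its measurement points and outputs *named*. With probability at least $3/4$, the instance is regular, all named points are clean, and there are at least $3s/4$ chains that have a front at every named point.

*Proof.* A point *touches* coordinate $i$ of block $j$ if $|\phi(x_j)_i|\ge\frac12$. It touches at most $64\lambda^2$ coordinates per block. Whenever a point is named, tell the scheme which of the touched coordinates are hidden.

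If $\iota_j$ is not touched, then near that point (10) is unchanged when $u_j$ is replaced by $0$ inside $\psi$ and all $\omega_l$. Each measurement is therefore a known affine function of the concatenated vector $y$. It suffices to treat an algorithm that makes at most $Q$ adaptive linear measurements of $y$, and at most $64\lambda^2(Q+H+1)$ guesses of the hidden index in each block.

By Gram–Schmidt, we may take the measurement directions $a_1,a_2,\dots$ to be orthonormal. Given the hidden indices, the algorithm's randomness and the past, each $\langle a_r,\xi\rangle$ is then standard normal. Define the *energy* of block $\beta$ as $\sum_r\|(a_r)_\beta\|^2$. The energies sum to at most $Q$, so at most $sJ/8$ blocks have energy above $E=10^{-4}\lambda^2$.

Fix a block $\beta$, the other hidden indices, and the algorithm's randomness. Modify the experiment in two ways: answer every guess in $\beta$ negatively, and stop just before the energy of $\beta$ would exceed $E$. Let $\mathbb P_i$ be the law of the transcript when $\iota_\beta=i$. Let $\mathbb P_0$ be its law when the term $3e_{\iota_\beta}$ is removed. The chain rule gives
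$$\frac1d\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\frac9{2\nu^2d}\,\mathbb E_0\sum_r\|(a_r)_\beta\|^2\le\frac{9E}{2\lambda^2}.$$
The true and modified experiments agree until the first correct guess in $\beta$ or the stop. By the inequalities of Pinsker and Jensen, the probability that $\iota_\beta$ is guessed and $\beta$ has energy at most $E$ is at most
$$\frac{64\lambda^2(Q+H+1)}d+\sqrt{\frac{9E}{4\lambda^2}}\le0.02.$$
By Markov's inequality, with probability at least $0.84$ at most $sJ/8$ low-energy blocks are guessed. Then at most $sJ/4$ hidden indices are ever touched. So at least $3s/4$ chains contain an untouched hidden index, and these always have a front.

For cleanness, fix a named point and a block, and extend $v=\phi(x_j)$ by zeros. Split $v$ along the span of the earlier directions and its orthogonal complement. The projection of $\xi$ on that span has expected squared norm at most $Q$. On the complement, $\xi$ is conditionally standard normal. Hence $\mathbb E\langle\xi,v\rangle^2\le16\lambda^2(Q+1)$, and some named point is unclean with probability at most
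$$sJ(Q+H+1)\cdot16\lambda^4(Q+1)/d.$$
Regularity fails with probability $O(sJ\lambda^2/d)$, by Chebyshev's inequality. Since $\lambda\le\sqrt H$ and $D\ge Cs^4H^6$, these two probabilities sum to less than $0.09$. ∎

In the two remaining steps we stop the scheme after $Q$ measurements and show that it fails on the event of Lemma 3. That event has probability at least $3/4$, so on some regular instance the scheme succeeds within payload $Q$ with probability less than $1/2$.

**5) Theorem 2.** We show by induction that along (1), in every block,
$$u_j\in[0,2\lambda],\qquad|x_{j,i}|\le|\nu\xi_{j,i}|\quad(i\ne\iota_j),\qquad\|x_j\|<3\lambda.$$
Since $\eta\le1/L_0\le1$, a non-hidden coordinate moves to a convex combination of itself and $\omega_j\nu\xi_{j,i}$. The hidden coordinate moves to a convex combination of itself and $\Gamma_j\in[0,2\lambda]$. The new norm is at most $\sqrt8\lambda<3\lambda$, which completes the induction.

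By (11), once $u_j\ge\lambda$ it remains so. Fronts therefore never move backward.

Take a chain that always has a front, and let $r_k$ be the number of its distinct fronts in frame $k$. Then $\sum_kr_k\le K+J$. One block is the front for at least $T/r_k$ slots of frame $k$, and we put its hidden coordinate in that frame's mask. By (12) and Cauchy–Schwarz,
$$X\ge\frac{3s}4\cdot\frac{TK^2}{K+J}\ge\frac{3s}8\min\Big\{KT,\frac{K^2T}\lambda\Big\}.$$

Choose $\lambda=c_1\min\{(KT)^{1/2},(K^2T)^{1/3}\}$ with $c_1^2=1/(40cL_0)$. For large $H$ we have $\lambda\ge3360$, and
$$X\ge\frac{3s\lambda^2}{8c_1^2}=15cL_0s\lambda^2>cL_0\Delta_0.$$
Every feasible scheme thus has $PH>Q=\Omega(s\lambda^3)$. Since $\lambda^3/H=c_1^3\min\{\sqrt{KT},K\}$, the lower bound in (6) follows.

**6) Theorem 3.** At a clean point, every chain has $f\ge-840\lambda J-13\lambda\ge-\lambda^2$. If its front block has norm at least $3\lambda$, that block has $\frac12\|x_j\|^2-\psi(u_j)\ge4\lambda^2-840\lambda$, so $f\ge3\lambda^2$.

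An output with $F(w)\le F(0)=0$ therefore has at most $s/4$ chains of the latter kind. By Lemma 3 and (12), at least $s/2$ chains have a partial derivative of magnitude at least one. Hence
$$\max_{|S|\le s}\|\nabla_SF(w)\|^2\ge\frac s2=\frac{L_0\Delta_0}{26L_0\lambda^2}.$$
Choose $\lambda^2=H/(200L_0)$. After rescaling, the right-hand side exceeds $7L\Delta/H$, which exceeds $\epsilon^2$ because $H\le5L\Delta/\epsilon^2$. The payload must therefore exceed $Q=\Omega(sH^{3/2})$. ∎
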